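# THE OPTIMAL RATE OF REAL-TIME NEGOTIATION BETWEEN CONSTRAINED DYNAMICAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much a network of dynamical systems can gain by moving while it negotiates. The agents have linear time-invariant dynamics, compact convex input sets, and convex Lipschitz running costs, and their outputs should agree at a fixed deadline. The data and the optimal multiplier are bounded, and there are no state constraints or disturbances. The deadline allows $T$ rounds of communication on a graph of diameter $D\le T$. Costs and constraints are accessed through best responses to terminal prices, at most $M$ per agent and round. We show that the minimax value of cost error plus terminal disagreement, in the worst case over dimensions and agent weights, has order $(D/T)^{2/3}+(MT)^{-2/5}$. For protocols that negotiate first and execute afterwards, it has order $(D/T)^{1/2}+(MT)^{-1/3}$. With uniformly strongly convex input costs, the two orders are $D/T$ and $(D/T)^{2/3}$. The optimal rates are attained by a shrinking horizon algorithm in which each agent applies a time average of its current plan instead of the first input. The lower bounds cover randomized protocols with messages of any size. For general convex costs, the gain disappears if the input sets may vary arbitrarily in time.

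**Key words.** distributed optimal control, multiagent systems, shrinking horizon, dual decomposition, oracle complexity

**AMS subject classifications.** 93A14, 90C25, 49M29, 68Q25

## 1. Introduction.

A distributed optimization algorithm is usually judged by the accuracy of its final answer. This criterion is incomplete when the processors are attached to physical systems with a deadline. Each round of communication then uses up part of the control horizon, and the inputs applied in the meantime cannot be withdrawn.

A basic example is a team of agents that have individual costs and must reach a common terminal state. The agents may first negotiate that state and then steer to it, as in [5]; a receding horizon version is studied in [7]. Zelazo, Bürger, and Allgöwer [17] argued that the agents should already move during the negotiation. In their *shrinking horizon preference agreement* (SHPA) algorithm, each agent computes a best response to a terminal price, applies its first input, and updates the price with its neighbors. For scalar integrators with quadratic costs they derived step-size conditions and a bound on the terminal disagreement, and they examined the optimality gap numerically. Their argument leaves two questions open. How much is gained by moving early? And what is the best performance of any real-time protocol?

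Two lines of research come close to these questions. The complexity of static distributed convex optimization is well understood [1, 8, 14]. For nonsmooth problems, the optimal error after $K$ steps on a graph of diameter $D$ has the form $D/K+K^{-1/2}$. In that theory no decision is made before the algorithm ends. Time-distributed model predictive control does couple an optimizer to a moving plant, and stability has been proved in centralized and distributed settings [2, 9, 15]. Closed-loop cost bounds are given in [6] for linearly convergent optimizers and Lipschitz, incrementally stabilizing benchmark policies. These assumptions are not available for general convex problems. We know of no earlier matching bounds for the real-time problem.

This paper answers both questions for linear time-invariant agents with convex costs and input constraints. The deadline allows $T$ rounds of communication, and each agent may compute $M$ best responses per round; SHPA uses $M=1$. Under the boundedness conditions of Assumption 2.1, and in the worst case over dimensions and agent weights, the minimax errors are as follows, up to absolute constants.

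| Input costs | Negotiate, then execute | Move while negotiating |
|---|---|---|
| convex | $(D/T)^{1/2}+(MT)^{-1/3}$ | $(D/T)^{2/3}+(MT)^{-2/5}$ |
| strongly convex | $(D/T)^{2/3}$ | $D/T$ |

Moving early therefore improves every exponent, whichever offline solver is used for comparison. For convex costs and $M=1$, the number of rounds needed for a small error $\varepsilon$ falls from order $D\varepsilon^{-2}+\varepsilon^{-3}$ to order $D\varepsilon^{-3/2}+\varepsilon^{-5/2}$.

The right-hand column rests on two ideas. The first concerns execution. A plan with optimality gap $\delta$ may lose all of $\delta$ during the first fraction $\delta$ of the horizon. We show that its *time average* over a window of length $\sqrt\delta$ loses only at rate $O(\sqrt\delta)$, which buys time for a better plan. The second idea is an actuator whose usefulness expires, built from time-invariant data. It forces the agents to use the optimal price before they can have learned it, and it shows that the square root cannot be improved.

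Other ingredients are borrowed. Planning from a predicted state is a standard remedy for computational delay [3]. Averaging appears in online control in [10], where several plans are averaged at one instant; here one plan is averaged over time. Our offline routine adapts communication sliding [8, 14] to best responses. The sets that hide the price adapt the chains of [1, 14], the random rotations of [16], and the constructions of [4, 11].

The paper proceeds as follows. Section 2 describes the problem and the admissible protocols. Section 3 presents the algorithm, and section 4 proves that it is optimal. Section 5 offers concluding remarks. Longer proofs are collected in the appendices.

**Notation.** The Euclidean and spectral norms are written $|\cdot|$, and $A'$ is the transpose of $A$. The $n\ge2$ agents are the nodes of a connected undirected graph $\mathcal G$ of diameter $D$. They carry weights $\pi_i>0$ with $\sum_i\pi_i=1$. For vectors with one block per agent, $\langle a,b\rangle=\sum_i\pi_ia_i'b_i$ and $\|a\|^2=\langle a,a\rangle$. The orthogonal projector $\Pi$ removes the mean: $(\Pi y)_i=y_i-\sum_j\pi_jy_j$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

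## 2. The constrained agreement problem.

The deadline is normalized to one and divided into $T\ge D$ steps of length $h=1/T$. Agent $i$ obeys

$$x_i(t+1)=x_i(t)+h\big(A_ix_i(t)+B_iu_i(t)\big),\qquad u_i(t)\in U_i, \tag{2.1}$$

has terminal output $y_i=C_ix_i(T)\in\mathbb R^d$, and pays

$$J_i(u_i)=h\sum_{t=0}^{T-1}\big(q_i(x_i(t+1))+r_i(u_i(t))\big).$$

With $J=\sum_i\pi_iJ_i$, the centralized optimal control problem (OCP) is

$$J^*=\min_u J(u)\quad\text{subject to (2.1) and }\ \Pi y(u)=0 .$$

**Assumption 2.1.**

(i) $|A_i|,|B_i|,|C_i|\le2$ and $|x_i(0)|\le1$. Each $U_i$ is a compact convex subset of the unit ball that contains $0$.

(ii) The functions $q_i$ and $r_i$ are convex and $2$-Lipschitz, on the state space and on $U_i$, respectively.

(iii) The OCP has a solution $u^*$ and a multiplier $\gamma^*=\Pi\gamma^*$ with $\|\gamma^*\|\le1$. That is, $u^*$ minimizes $J(u)+\langle\gamma^*,y(u)\rangle$ subject to (2.1).

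These instances, in all dimensions, form the *convex class*, for which we set $\beta=1$. The *strongly convex class*, with $\beta=2$, also requires each $r_i-\frac12|\cdot|^2$ to be convex. Other numerical bounds in these definitions would change only the constants in our upper bounds. Integrators with quadratic tracking and energy costs, as in [17], are of the strongly convex type when their inputs are bounded. Note that increasing $T$ here speeds up the negotiation relative to the plant, whereas in [17] it lengthens the maneuver.

The performance of the applied inputs is measured by

$$\operatorname{err}(u)=|J(u)-J^*|+\|\Pi y(u)\| .$$

We also use the exact penalty function and the Lagrangian gap,

$$\Phi(u)=J(u)+2\|\Pi y(u)\|,\qquad \operatorname{gap}(u)=J(u)+\langle\gamma^*,y(u)\rangle-J^* .$$

The latter is the additive form of the optimality gap in [17]. By (iii), $\Phi(u)-J^*\ge\operatorname{gap}(u)+\|\Pi y\|$ and $J(u)-J^*\ge-\|\Pi y\|$. Hence $\min\Phi=J^*$ and

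$$0\le\operatorname{gap}(u)\le\operatorname{err}(u)\le2\big(\Phi(u)-J^*\big). \tag{2.2}$$

We prove upper bounds for $\Phi-J^*$ and lower bounds for the gap. Observe that $2\|\Pi y\|=\max_{\gamma\in\Gamma}\langle\gamma,y\rangle$, where $\Gamma=\{\gamma:\gamma=\Pi\gamma,\ \|\gamma\|\le2\}$.

**2.1. Negotiation protocols.** Each agent knows $\mathcal G,\pi,T,M$, the class, and its own dynamics and initial state. It accesses its costs and input set through a *planner*. A query consists of a starting time $\tau$, a starting state, and a price $\gamma_i\in\mathbb R^d$. The planner returns a *best response* and its cost. A best response is an admissible input sequence on $[\tau,T)$ that minimizes the remaining cost plus $\gamma_i'y_i$. Ties may be broken by any rule, which may depend on the instance and on when the query is made.

In each step, every agent makes up to $M\ge1$ successive queries, applies an input in $U_i$, and sends messages that reach its neighbors at the next step. A *protocol* is any collection of Borel decision rules for these actions. Message size, memory, and arithmetic are unrestricted, and the agents may share a random seed.

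A protocol is *two-stage* if it has a switching time, fixed in advance, with two properties. Before that time, the inputs of an agent depend only on its own data and planner and on the seed. From that time on, no queries are made. The agents may thus idle or follow their own preferences during the negotiation. The switching time may depend on $\mathcal G,\pi,T,M$, and the dimensions.

For fixed $\mathcal G,\pi,T,M$, let $\mathcal R_\beta$ be the infimum over protocols of the supremum of $\mathbb E\operatorname{err}(u)$ over instances of the class and tie-breaking rules. Let $\mathcal R^{\rm two}_\beta$ be the same quantity for two-stage protocols.

**2.2. Offline negotiation.** Given the inputs before time $\tau$, let $V_\tau$ be the minimum of $\Phi$ over their admissible continuations. Along any trajectory,

$$J^*=V_0\le V_1\le\dots\le V_T=\Phi(u).$$

An admissible continuation $\hat u$ with $\Phi(\hat u)\le V_\tau+\delta$ is called a *$\delta$-plan at time $\tau$*. Define

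$$\varphi_1(K)=\frac DK+\frac1{\sqrt{MK}},\qquad \varphi_2(K)=\Big(\frac DK\Big)^2 .$$

**Lemma 2.2.** *Suppose that each agent knows its own inputs before $\tau<T$. In $K\ge4D$ steps the agents can compute a $\delta$-plan at time $\tau$ with $\delta\lesssim\varphi_\beta(K)$, each agent holding its own component. The routine is deterministic and uses messages of $O(d)$ numbers.*

The proof combines known techniques and is given in Appendix A.

## 3. Shrinking horizon averaging algorithm.

We first show how an inaccurate plan can be used safely. Write $r(a)=\sum_i\pi_ir_i(a_i)$ on $U=\prod_iU_i$, and split

$$\Phi(u)=h\sum_tr(u(t))+\Psi(u).$$

The function $\Psi$ collects the state costs and the terminal penalty. It is finite and convex on the space of all input sequences, which we equip with the inner product $h\sum_t\langle u(t),\tilde u(t)\rangle$. Although $\Psi$ is nonsmooth, each of its subgradients is regular as a function of time.

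**Lemma 3.1.** *There is an absolute constant $\Lambda$ such that every subgradient $p$ of $\Psi$, at any point, satisfies $\|p(t)\|\le\Lambda$ and $\|p(t)-p(s)\|\le\Lambda h|t-s|$.*

*Proof.* By the chain rule, $p_i(t)=B_i'\psi_i(t+1)$, where

$$\psi_i(T)=C_i'\gamma_i+h\chi_i(T),\qquad \psi_i(t)=(I+hA_i')\psi_i(t+1)+h\chi_i(t)$$

for some $\gamma\in\Gamma$ and $\chi_i(t)\in\partial q_i(x_i(t))$. Since $\|\chi(t)\|\le2$, we have $\|\psi(t)\|\le6(1+2h)^T\lesssim1$. The recursion then gives $\|\psi(t)-\psi(t+1)\|\lesssim h$. □

In particular, replacing the first $K$ inputs of $u^*$ by zero raises $\Phi$ by at most $(2+\Lambda)Kh$. Thus

$$V_K-J^*\lesssim K/T\quad\text{if the agents idle before time }K. \tag{3.1}$$

The next lemma is the central estimate.

**Lemma 3.2 (averaged execution).** *Let $\hat u$ be a $\delta$-plan at time $\tau$. Let $\ell\ge1$ and $m\ge4\ell$ be integers with $\tau+m\le T$. If the agents apply the constant input*

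$$\bar a=\frac1m\sum_{s=\tau}^{\tau+m-1}\hat u(s)$$

*at times $\tau,\dots,\tau+\ell-1$, then*

$$V_{\tau+\ell}-V_\tau\le4\ell h\Big(\frac{\delta}{mh}+(\Lambda mh)^\beta\Big). \tag{3.2}$$

*Proof.* By convexity, $\bar a\in U$. Let $w$ be an input sequence attaining $V_{\tau+\ell}$. Since $\Psi$ is finite, the optimality conditions provide $p\in\partial\Psi(w)$ such that $w(t)$ minimizes $r+\langle p(t),\cdot\rangle$ over $U$ for every $t\ge\tau+\ell$. Define

$$H_t(a)=r(a)+\langle p(t),a\rangle-\min_U\big(r+\langle p(t),\cdot\rangle\big)\ge0,\qquad S=h\sum_{t=\tau}^{\tau+\ell-1}H_t(\bar a).$$

For every admissible $u$ with the given inputs before $\tau$, the subgradient inequality reads

$$\Phi(u)\ge V_{\tau+\ell}-S+h\sum_{t\ge\tau}H_t(u(t)).$$

Apply this first to a sequence attaining $V_\tau$, and then to $\hat u$. Using $V_\tau\le V_{\tau+\ell}$, we obtain

$$V_{\tau+\ell}-V_\tau\le S,\qquad h\sum_{t\ge\tau}H_t(\hat u(t))\le\delta+S. \tag{3.3}$$

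We now compare different times. If $a_t$ minimizes $H_t$, then for $a\in U$,

$$H_t(a)=H_s(a)-H_s(a_t)+\langle p(t)-p(s),a-a_t\rangle\le H_s(a)+\|p(t)-p(s)\|\,\|a-a_t\| .$$

In the convex class we use $\|a-a_t\|\le2$. In the strongly convex class we have $\|a-a_t\|^2\le2H_t(a)$, so the last product is at most $\|p(t)-p(s)\|^2+\frac12H_t(a)$. In both cases Lemma 3.1 gives

$$H_t(a)\le2H_s(a)+2(\Lambda mh)^\beta\qquad\text{for }|t-s|\le m .$$

By convexity of $H_t$ and (3.3), each term of $S$ satisfies

$$H_t(\bar a)\le\frac1m\sum_{s=\tau}^{\tau+m-1}H_t(\hat u(s))\le\frac{2(\delta+S)}{mh}+2(\Lambda mh)^\beta .$$

Hence $S\le(2\ell/m)(\delta+S)+2\ell h(\Lambda mh)^\beta$. Since $2\ell/m\le\frac12$, solving for $S$ proves (3.2). □

A window of length $mh\asymp\delta^{1/(1+\beta)}$ balances the two terms. The loss per unit time is then $O(\delta^{1/2})$ in the convex class and $O(\delta^{2/3})$ in the strongly convex class. The averaging requires no communication.

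Algorithm 1 holds the averaged input while the next plan is negotiated. It can be built on any *routine of rate $\varphi$*, where $0<\varphi\le1$. By this we mean a routine that, for any $\tau$ and any $K\ge K_0$, computes a $c_0\varphi(K)$-plan at time $\tau$ in $K$ steps, for some constant $c_0$.

---

**Algorithm 1.** Shrinking horizon averaging.

**Data:** A routine of rate $\varphi$, with $K_0<T$. Initially $a_i=0$ for all $i$.

**For** $j=0,1,2,\dots$, set

$$K_j=2^jK_0,\qquad \tau_j=K_0+\dots+K_j,\qquad m_j=\big\lfloor\tfrac T2\,\varphi(K_j)^{1/(1+\beta)}\big\rfloor .$$

1. During the $K_j$ steps before $\tau_j$, agent $i$ applies the constant input $a_i$. During the same steps, the agents negotiate a plan $\hat u$ at time $\tau_j$ from their predicted states.
2. If $m_j<8K_j$, they apply $\hat u$ from $\tau_j$ until the deadline and stop.
3. Otherwise agent $i$ sets $a_i=m_j^{-1}\sum_{s=\tau_j}^{\tau_j+m_j-1}\hat u_i(s)$.

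---

**Theorem 3.3.** *Let Assumption 2.1 hold, with strongly convex input costs if $\beta=2$. Let $j^*$ be the first index with $16K_j>T\varphi(K_j)^{1/(1+\beta)}$. Algorithm 1 is well defined, stops at index $j^*$, and satisfies*

$$\operatorname{err}(u)\lesssim(1+c_0)\Big(\frac{K_0}T+\sum_{j<j^*}\frac{K_j}T\,\varphi(K_j)^{\beta/(1+\beta)}+\varphi(K_{j^*})\Big). \tag{3.4}$$

*Proof.* The condition defining $j^*$ is equivalent to $m_j<8K_j$. For $j<j^*$ we have $\tau_j\le2K_j\le m_j/4$ and $m_j\le T/2$. Hence $\tau_j+m_j\le T$ and $\tau_{j+1}<T$. Lemma 3.2 applies with $\ell=2K_j$ and $m_jh\asymp\varphi(K_j)^{1/(1+\beta)}$. It bounds $V_{\tau_{j+1}}-V_{\tau_j}$ by the corresponding term in (3.4). The initial idle period is covered by (3.1), and executing the last plan adds at most $c_0\varphi(K_{j^*})$. Summing these increments and using (2.2) completes the proof. □

## 4. Performance and optimality analysis.

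Call the weights *balanced* if there are two sets of nodes $\mathcal A,\mathcal B$, of equal weight $\omega\ge\frac14$, at distance $L\ge D/2$ from each other. Every connected graph has balanced weights: assign $\frac13$ to each of two nodes at distance $D$, or $\frac12$ if $n=2$. Equal weights on a path are also balanced, as the first and last $\lceil n/4\rceil$ nodes show. The main result is the following.

**Theorem 4.1.** *For every connected graph, all balanced weights, all $T\ge D$, and all $M\ge1$,*

$$\mathcal R_1\asymp\Big(\frac DT\Big)^{2/3}+(MT)^{-2/5},\qquad \mathcal R_1^{\rm two}\asymp\Big(\frac DT\Big)^{1/2}+(MT)^{-1/3},$$

$$\mathcal R_2\asymp\frac DT,\qquad \mathcal R_2^{\rm two}\asymp\Big(\frac DT\Big)^{2/3}.$$

*The upper bounds hold for arbitrary weights. They are attained by deterministic protocols with messages of $O(d)$ numbers.*

*Proof of the upper bounds.* If $T\le4D$, idling suffices by (3.1). Otherwise run Algorithm 1 with the routine of Lemma 2.2 and $K_0=4D$. Write $\varphi_*=\varphi_\beta(K_{j^*})$.

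Let $\beta=1$. Since $\varphi_1(2K)\ge\varphi_1(K)/2$, successive terms of the sum in (3.4) grow by a factor of at least $\sqrt2$. If the sum is nonempty, its last term is at most $\varphi_1(K_{j^*-1})/16\le\varphi_*/8$. Hence $\operatorname{err}(u)\lesssim D/T+\varphi_*$. From $16K_{j^*}>T\sqrt{\varphi_*}$ we obtain

$$\varphi_*\le16\,\frac DT\,\varphi_*^{-1/2}+4(MT)^{-1/2}\varphi_*^{-1/4}.$$

One of the two terms is at least $\varphi_*/2$, so $\varphi_*\lesssim(D/T)^{2/3}+(MT)^{-2/5}$.

Let $\beta=2$. The terms of the sum are $(D/T)(D/K_j)^{1/3}$, and they add up to $O(D/T)$. Moreover, $\varphi_*^{1/2}=D/K_{j^*}\le16(D/T)\varphi_*^{-1/3}$, so $\varphi_*\lesssim(D/T)^{6/5}\le D/T$.

For the two-stage bounds, idle for $K$ steps while negotiating a plan at time $K$, and then execute that plan. If $K\ge T$, idle throughout. The error is $O(K/T+\varphi_\beta(K))$. Take $K=\lceil4\sqrt{DT}+M^{-1/3}T^{2/3}\rceil$ for $\beta=1$ and $K=\lceil4D^{2/3}T^{1/3}\rceil$ for $\beta=2$. □

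**4.1. Hidden prices.** For the lower bounds, it suffices to bound the expected gap on a random instance. In all our instances $A_i=0$, and the input splits into *channels* with separate constraints and additive costs. The gap is then a sum of nonnegative terms, one for each agent, step, and channel.

Every instance contains a *sign channel*. Each agent has a scalar integrator with input $\theta\in[-\frac12,\frac12]$ and running cost $\theta^2/2$, whose state is one coordinate of the output. Its initial value is $\sigma/2$ on $\mathcal B$ and zero elsewhere. Here $\sigma$ is a uniform random sign, independent of all other data. The optimal input $\theta_i^*$ equals $\omega\sigma/2$ minus the initial value. The multiplier is $-\theta^*$, and its squared norm is $\omega(1-\omega)/4\le\frac1{16}$. Our tie-breaking rules will not depend on $\sigma$.

**Lemma 4.2.** *On such an instance, every protocol has $\mathbb E\operatorname{gap}\gtrsim L/T$. A two-stage protocol with switching time at least $K$, where $K\le T$, has $\mathbb E\operatorname{gap}\gtrsim K/T$.*

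*Proof.* The channel contributes $\frac h2\sum_t\|\theta(t)-\theta^*\|^2$ to the gap. For $i\in\mathcal A$, the input $\theta_i(t)$ is independent of $\sigma$ when $t<L$, and also before the switching time of a two-stage protocol. At each such step, $\mathbb E(\theta_i(t)-\omega\sigma/2)^2\ge\omega^2/4$. □

The sign channel alone is an instance of both classes. Thus $\mathcal R_\beta\gtrsim D/T$, already for $d=1$.

For the other bounds, the remaining output coordinates form a *position* in $\mathbb R^N$. It integrates an input $w$, which is restricted to $W_{\mathcal A}$ on $\mathcal A$, to $W_{\mathcal B}$ on $\mathcal B$, and to the ball $|w|\le\frac12$ elsewhere. The initial position is $\xi$ on $\mathcal A$ and zero elsewhere.

Fix a time $K$ with $1\le K\le T$. With an integer $P$ specified below, put

$$k=8(P+1),\qquad \zeta=k^{-3}/3200 .$$

Let $v_0$ be a fixed unit vector, let $v_1,\dots,v_{k-1}$ be a uniformly random orthonormal frame orthogonal to $v_0$, and set $v_k=0$. We use two constructions.

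*The chain.* Here $P=\lceil K/L\rceil$, $\eta=k^{-3/2}/4$, $\xi=2k\eta v_0$, and

$$\begin{aligned}
W_{\mathcal A}&=\{w:|w|\le\tfrac12,\ v_0'w=0,\ (v_j-v_{j+1})'w\le\eta\ \text{ for odd }j<k\},\\
W_{\mathcal B}&=\{w:|w|\le\tfrac12,\ (v_j-v_{j+1})'w\le\eta\ \text{ for even }j<k\}.
\end{aligned}$$

*The simplex.* Here $P=MK$, $\xi=v_0/4$, and $W_{\mathcal B}=\{0\}$. The set $\xi+W_{\mathcal A}$ is the convex hull of the balls with centers $v_j/4$ and radii $(k-j)\zeta$, for $0\le j<k$.

In both cases $W_{\mathcal A}$ and $W_{\mathcal B}$ contain $0$ and lie in the ball of radius $\frac12$. The next two lemmas are proved in Appendix B.

**Lemma 4.3.** *Suppose that the frame enters the instance only through $W_{\mathcal A}$ and $W_{\mathcal B}$, and that each input has at most three blocks in $\mathbb R^N$. For the simplex, suppose that neither $w$ nor the position carries a cost. For the chain, allow any $\eta\ge\zeta$ and any fixed multiple $\xi$ of $v_0$. There are a dimension $N$ and a tie-breaking rule such that, for every protocol, the following holds with probability at least $\frac12$. Every block $a\in\mathbb R^N$ of every input applied before time $K$ satisfies*

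$$|v_l'a|\le\zeta|a|\qquad\text{for all }l>P. \tag{4.1}$$

*If the protocol makes no queries from time $K$ on, the conclusion covers the inputs at all times.*

**Lemma 4.4.** *For either construction there are a unit vector $\nu$, a number $\delta\in(0,\frac14]$ independent of the frame, and points*

$$w_{\mathcal A}\in\arg\min_{w\in W_{\mathcal A}}\nu'w,\qquad w_{\mathcal B}\in\arg\max_{w\in W_{\mathcal B}}\nu'w,\qquad \xi+w_{\mathcal A}-w_{\mathcal B}=\delta\nu .$$

*For the chain with $K\ge L$, we have $\delta\asymp L/K$. For the simplex, $\delta\asymp(MK)^{-1/2}$. Every vector $a$ satisfying (4.1) has $|\nu'a|\le|a|/2$.*

**4.2. An expiring actuator.** The two groups must close a distance $\delta$ in a direction $\nu$ that they cannot identify before time $K$. We now give them a cheap way to do part of this, available only at the start.

Let $\varepsilon=\sqrt\delta$, and leave $w$ free of cost. Give each agent in $\mathcal A$ two further channels, $e\in\mathbb R^N$ and $(b,s)\in\mathbb R^N\times\mathbb R$, subject to

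$$|e|\le\tfrac14,\qquad |b|\le\varepsilon s,\qquad 0\le s\le\tfrac14 .$$

Its position now integrates $w+e+b$. A further scalar state $c$, which is not part of the output, starts at zero and integrates $s$. The additional running cost is $\frac12|e|+s-c$. These data are time-invariant and satisfy Assumption 2.1(i) and (ii). Summation gives

$$h\sum_t\big(s(t)-c(t+1)\big)=h\sum_t th\,s(t),$$

so the effective cost of $s$ grows linearly with time.

**Proposition 4.5.** *If $h\le\sqrt\delta$, this instance belongs to the convex class. With the dimension and tie-breaking rule of Lemma 4.3, every protocol satisfies*

$$\mathbb E\operatorname{gap}\gtrsim\min\{\delta,\ \sqrt\delta\,K/T\},$$

*and every two-stage protocol satisfies $\mathbb E\operatorname{gap}\gtrsim\min\{\delta,\ K/T\}$.*

*Proof.* Price the position by $\nu/2$ on $\mathcal A$, by $-\nu/2$ on $\mathcal B$, and by zero elsewhere. Together with the price of the sign channel, this defines $\gamma^*=\Pi\gamma^*$ with $\|\gamma^*\|^2\le\frac14+\frac1{16}$.

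We exhibit best responses that agree. Let $w=w_{\mathcal A}$ on $\mathcal A$ and $w=w_{\mathcal B}$ elsewhere. The channel $(b,s)$ minimizes $th\,s+\frac12\nu'b$. We may therefore take $(b,s)=(-\varepsilon\nu/4,\frac14)$ while $th<\varepsilon/2$, and zero afterwards. This displaces the position by $-\kappa\nu$, where

$$0\le\kappa\le\frac\varepsilon4\Big(\frac\varepsilon2+h\Big)\le\delta .$$

Finally, $e=-(\delta-\kappa)\nu$ is admissible and minimizes $\frac12|e|+\frac12\nu'e$. All agents end at position $w_{\mathcal B}$, so Assumption 2.1(iii) holds.

At step $t$, the channel $(b,s)$ of agent $i\in\mathcal A$ contributes to the gap $\pi_ih$ times

$$th\,s+\tfrac12\nu'b+\tfrac14\max\{\varepsilon/2-th,\,0\}.$$

Suppose that $b$ satisfies (4.1) and that $th\le\varepsilon/4$. Then $\nu'b\ge-\varepsilon s/2$ by Lemma 4.4, and the expression is at least

$$s\Big(th-\frac\varepsilon4\Big)+\frac14\Big(\frac\varepsilon2-th\Big)\ge\frac\varepsilon{16}.$$

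There are at least $\min\{K,\varepsilon T/4\}$ steps $t<K$ with $th\le\varepsilon/4$. Lemma 4.3 gives

$$\mathbb E\operatorname{gap}\ge\frac{\omega\varepsilon}{32}\min\Big\{\frac KT,\frac\varepsilon4\Big\}.$$

If a two-stage protocol switches by time $K$, the restriction $t<K$ disappears and $\mathbb E\operatorname{gap}\gtrsim\delta$. If it switches later, Lemma 4.2 applies. □

*Proof of the lower bounds in Theorem 4.1.* All four quantities are $\gtrsim D/T$ by Lemma 4.2. This settles $\mathcal R_2$, and it settles every case in which $T$ is below a fixed absolute constant. It also covers the terms containing $M$ when $M>T^2$, since those terms are then at most $1/T$.

For the remaining terms in the convex class, apply Proposition 4.5 with the following choices. The simplex is used only when $M\le T^2$.

| Protocols | Construction | $K$ | Order of $\delta$ |
|---|---|---|---|
| all | chain | $\lceil L^{1/3}T^{2/3}\rceil$ | $(L/T)^{2/3}$ |
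| all | simplex | $\lceil M^{-1/5}T^{4/5}\rceil$ | $(MT)^{-2/5}$ |
| two-stage | chain | $\lceil L^{1/2}T^{1/2}\rceil$ | $(L/T)^{1/2}$ |
| two-stage | simplex | $\lceil M^{-1/3}T^{2/3}\rceil$ | $(MT)^{-1/3}$ |

In every row $\delta\gtrsim T^{-6/5}$, so $h\le\sqrt\delta$ once $T$ exceeds an absolute constant. In the first two rows $K/T\asymp\sqrt\delta$, and in the last two $K/T\asymp\delta$. Each row therefore gives a lower bound of order $\delta$. Since $L\ge D/2$, the bounds on $\mathcal R_1$ and $\mathcal R_1^{\rm two}$ follow. The bound on $\mathcal R_2^{\rm two}$ is proved in Appendix C. □

Two corollaries clarify the role of the assumptions. The first covers the local problems solved in augmented Lagrangian methods.

**Corollary 4.6.** *Suppose that a query may also add a terminal cost $\frac\rho2|y_i|^2$, with any $\rho\ge0$. For balanced weights, $T\ge D$, and every finite $M\ge1$, we then have $\mathcal R_1\asymp(D/T)^{2/3}$ and $\mathcal R_1^{\rm two}\asymp(D/T)^{1/2}$.*

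*Proof.* As noted in Appendix A, the offline rate becomes $D/K$, and the upper bounds follow as before. The proof of Lemma 4.3 for the chain does not depend on the planner's objective. The lower bounds obtained from the chain are therefore unchanged. □

The second shows that the gain depends on regularity in time.

**Corollary 4.7.** *Enlarge the convex class by allowing arbitrary time-dependent input sets $U_i(t)$, each satisfying Assumption 2.1(i). For balanced weights and $T\ge D$, both $\mathcal R_1$ and $\mathcal R_1^{\rm two}$ then have order $(D/T)^{1/2}+(MT)^{-1/3}$.*

*Proof.* Neither Lemma 2.2 nor (3.1) uses the constancy of $U_i$, so the two-stage upper bound persists.

For the lower bound, remove $s$ and $c$ from the instance of Proposition 4.5. Require $|b|\le\varrho=\min\{\frac14,\delta T/K\}$ before time $K$, and $b=0$ afterwards. The best response $b=-\varrho\nu$ gives $\kappa=\varrho K/T\le\delta$, so the same $\gamma^*$ is a multiplier. Under (4.1), each step $t<K$ contributes $\pi_ih(\nu'b+\varrho)/2\ge\pi_ih\varrho/4$ for $i\in\mathcal A$. Every protocol thus has $\mathbb E\operatorname{gap}\gtrsim\min\{\delta,K/T\}$. The last two rows of the table, together with Lemma 4.2, complete the proof. □

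## 5. Concluding remarks.

This work determined the minimax error of real-time price negotiation between linear time-invariant agents with convex costs and input constraints. The result confirms the premise of [17] in this setting: moving during the negotiation improves the worst-case rate by a power of $T$. The improvement is obtained by a local change to the way a plan is executed, which can be combined with any offline solver that has a guaranteed rate.

The analysis has limits. The lower bounds other than $D/T$ use dimensions that grow with $n$, $M$, and $T$, and faster rates may be possible in a fixed dimension. Agreement is approximate, and we make no claim about the rate of SHPA itself. Hard state constraints can cause jumps in the costate and so invalidate Lemma 3.1. The optimal rates with such constraints, or with disturbances, are not determined here.

## Appendix A. Proof of Lemma 2.2.

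All input sequences below have the prescribed values before $\tau$. Let $g(\gamma)=\min_u\{J(u)+\langle\gamma,y(u)\rangle\}$. One query per agent yields a minimizer. Let $Y$ be an absolute bound on $\|y(u)\|$.

A projection onto $\Gamma$, or onto a multiple of $\Gamma$, requires only a weighted mean and a weighted mean square. These can be collected and broadcast along a breadth-first tree in $2D$ steps. Each method below performs $k=\lfloor K/(4D)\rfloor\asymp K/D$ iterations, of at most $4D$ steps each.

*The convex class.* Put $m=MD$, $\rho=\min\{1,\sqrt{m/k}\}$, and $\gamma_0=0$. In this appendix, subscripts count iterations. Iteration $j$ produces $z_j$, $u_j$, $\bar\gamma_j$, and $\gamma_j$. It begins with an optimistic leader step in the sense of [13]:

$$z_j=\arg\min_z\Big\{2j\|\Pi z\|-\langle b_j,z\rangle+\frac\rho2\|z\|^2\Big\},\qquad b_j=\gamma_{j-1}+\sum_{l=1}^{j-1}\bar\gamma_l .$$

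Here $\rho z_j$ equals $b_j$ minus its projection onto $j\Gamma$. Define the quadratic function and its conjugate

$$Q_j(y)=\langle\gamma_{j-1},y-z_j\rangle+\frac\rho2\|y-z_j\|^2,\qquad Q_j^*(\gamma)=\langle\gamma,z_j\rangle+\frac{\|\gamma-\gamma_{j-1}\|^2}{2\rho}.$$

The agents next take $m$ conditional gradient steps [4] on $J+Q_j\circ y$, without communication. Start from $\bar y^0=0$. For $l=1,\dots,m$, let $u^l$ be a best response to $\gamma^l=\nabla Q_j(\bar y^{l-1})$, and set

$$\alpha_l=\frac2{l+1},\qquad \bar u^l=(1-\alpha_l)\bar u^{l-1}+\alpha_lu^l,\qquad \bar y^l=y(\bar u^l).$$

Since $\alpha_1=1$, no value of $\bar u^0$ is needed. Write $E_l=J(\bar u^l)+Q_j(\bar y^l)$ and $G=g-Q_j^*$. Convexity of $J$ and expansion of $Q_j$ about $\bar y^{l-1}$ give

$$E_l\le(1-\alpha_l)E_{l-1}+\alpha_lG(\gamma^l)+2\rho Y^2\alpha_l^2,$$

where the first term is absent for $l=1$. Multiply by $l(l+1)/2$, sum over $l$, and use the concavity of $G$. With $u_j=\bar u^m$, $y_j=\bar y^m$, and $\bar\gamma_j=\frac2{m(m+1)}\sum_ll\gamma^l$, we obtain

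$$J(u_j)+Q_j(y_j)\le g(\bar\gamma_j)-Q_j^*(\bar\gamma_j)+8\rho Y^2/m. \tag{A.1}$$

The iteration ends with $\gamma_j=\gamma_{j-1}+\rho(y_j-z_j)$. For every $\gamma$, this update gives

$$Q_j(y_j)=\langle\gamma,y_j-z_j\rangle-\frac{\|\gamma-\gamma_{j-1}\|^2-\|\gamma-\gamma_j\|^2}{2\rho}. \tag{A.2}$$

Put $\Delta_j=\bar\gamma_j-\gamma_{j-1}$ and

$$f_j(z)=2\|\Pi z\|-\langle\bar\gamma_j,z\rangle,\qquad F_j=\frac\rho2\|\cdot\|^2+\sum_{l=1}^jf_l .$$

The point $z_j$ minimizes the $\rho$-strongly convex function $F_j+\langle\Delta_j,\cdot\rangle$. Hence

$$\min F_j\ge F_j(z_j)-\frac{\|\Delta_j\|^2}{2\rho}\ge\min F_{j-1}+f_j(z_j)-\frac{\|\Delta_j\|^2}{2\rho}. \tag{A.3}$$

For $\gamma\in\Gamma$ we have $\langle\gamma-\bar\gamma_j,z_j\rangle\le f_j(z_j)$. Substitute (A.2) in (A.1), sum over $j$, and use (A.3) with $\min F_0=0$. This yields

$$\sum_{j=1}^k\big(J(u_j)+\langle\gamma,y_j\rangle\big)\le\sum_{j=1}^kg(\bar\gamma_j)+\min F_k+\frac2\rho+\frac{8k\rho Y^2}m .$$

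Let $y^\circ$ be the output of a sequence attaining $V_\tau$. Then $\min F_k\le F_k(y^\circ)$ and $g(\bar\gamma_j)+f_j(y^\circ)\le V_\tau$. For $\hat u=k^{-1}\sum_ju_j$, convexity and maximization over $\gamma\in\Gamma$ give

$$\Phi(\hat u)-V_\tau\le\frac2{\rho k}+\frac{\rho Y^2}{2k}+\frac{8\rho Y^2}m\lesssim\frac1k+\frac1{\sqrt{mk}}\lesssim\varphi_1(K).$$

With the planner of Corollary 4.6, one query minimizes $J+Q_j\circ y$ exactly. Then (A.1) holds with $\bar\gamma_j=\gamma_j$ and without its last term. Taking $\rho=1$ gives the rate $D/K$.

*The strongly convex class.* Now $J$ is $1$-strongly convex for the inner product of section 3, and the linear part of $y(\cdot)$ has bounded norm. Hence $\nabla g(\gamma)$, which is the output of the best response, is Lipschitz with an absolute constant $L_g$.

Apply Nesterov's method to maximize $g$ over $\Gamma$, with prox-function $\frac12\|\cdot\|^2$. Each iteration needs one gradient and two projections, which can share one pass along the tree. By [12, Theorem 2], its query points $\gamma_1,\dots,\gamma_k$ and its output $\tilde\gamma\in\Gamma$ satisfy

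$$\frac{k(k+1)}4\,g(\tilde\gamma)\ge\max_{\gamma\in\Gamma}\Big\{\sum_{j=1}^k\frac j2\big(g(\gamma_j)+\langle\nabla g(\gamma_j),\gamma-\gamma_j\rangle\big)-\frac{L_g}2\|\gamma\|^2\Big\}.$$

If $u_j$ is the best response to $\gamma_j$, the inner parenthesis equals $J(u_j)+\langle\gamma,y(u_j)\rangle$. Also $g(\tilde\gamma)\le V_\tau$. Thus $\hat u=\frac2{k(k+1)}\sum_jju_j$ satisfies $\Phi(\hat u)-V_\tau\le8L_g/k^2\lesssim\varphi_2(K)$. □

## Appendix B. Proofs of Lemmas 4.3 and 4.4.

*Proof of Lemma 4.3.* We define a *reference run* in which, before time $K$, the planners in $\mathcal A$ and $\mathcal B$ use surrogate sets for $w$. All planners in this run return solutions of least norm. The true planners break ties as follows. They return the surrogate answer whenever it solves the true problem, and the true solution of least norm otherwise. We show that the two runs coincide with probability at least $\frac12$.

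Call a quantity in the reference run *$j$-determined* if it is a function of $v_0,\dots,v_j$, the sign $\sigma$, and the seed. If $a\in\mathbb R^N$ is $j$-determined and $j<l<k$, then $v_l$ is conditionally uniform on the unit sphere of a subspace of dimension at least $N-k$. Markov's inequality gives

$$\mathbb P\big(|v_l'a|>\zeta|a|\big)\le\frac1{\zeta^2(N-k)}. \tag{B.1}$$

*The chain.* Divide time into phases $p=0,\dots,P-1$ of $L$ steps each. In phase $p$, assign to $\mathcal A$ the even index $j\in\{p,p+1\}$ and to $\mathcal B$ the odd one. The surrogate of a group with index $j$ keeps only the constraints that involve no frame vectors beyond $v_j$. By the choice of parity, each omitted constraint involves only vectors $v_l$ with $l>j$.

By induction, all information at the start of phase $p$ is $p$-determined, and all information during that phase is $(p+1)$-determined. Dependence on $v_{p+1}$ can originate only in the group with index $p+1$. It cannot reach the other group within the phase, because the groups are at distance $L$. Hence every answer given to a group with index $j$ is $j$-determined.

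Suppose that each block $w(t)$ of such an answer satisfies $|v_l'w(t)|\le\zeta|w(t)|\le\zeta/2$ for all $l>j$. Then the omitted constraints hold, since $\zeta\le\eta$. The answer solves a relaxation of the true problem and is feasible for that problem, so it is a true solution.

*The simplex.* Assign slot $j=Mt+\iota$ to the $\iota$th query that an agent makes at step $t$. In slot $j$, the surrogate for $\xi+W_{\mathcal A}$ is the convex hull of balls $0,\dots,j$. By induction, queries in slot $j$ are $(j-1)$-determined and their answers are $j$-determined.

Let $a$ be the position block of the queried price. Each $w(t)$ minimizes $a'w$, independently of the other channels. The minimum of $a'y$ over ball $l$ is

$$\tfrac14a'v_l-(k-l)\zeta|a| .$$

If $|v_l'a|\le\zeta|a|$ for all $l\ge j$, no ball with $l>j$ improves on ball $j$. The surrogate answer is then a true solution.

*Conclusion.* In both cases, all inputs before time $K$ are $P$-determined. So are all later inputs if no further queries are made. The conditions above, together with (4.1), therefore concern at most $k(nMKT+3nT)$ pairs $(a,l)$, each covered by (B.1). This number does not depend on $N$. For large $N$, all the conditions hold with probability at least $\frac12$. On that event, induction over the queries shows that the true run equals the reference run over the relevant period. □

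*Proof of Lemma 4.4.* For the chain, let $\nu=\nu_0=k^{-1/2}\sum_{j<k}(-1)^jv_j$. Define $\xi+w_{\mathcal A}$ and $w_{\mathcal B}$ in the span of the frame by their coordinates along $v_j$:

| | $j$ even | $j$ odd |
|---|---|---|
| $\xi+w_{\mathcal A}$ | $(2k-2j)\eta$ | $(2k-2j-1)\eta$ |
| $w_{\mathcal B}$ | $(2k-2j-1)\eta$ | $(2k-2j)\eta$ |

Both $w_{\mathcal A}$ and $w_{\mathcal B}$ have norm at most $2k^{3/2}\eta=\frac12$, and each satisfies its chain constraints with equality. Moreover, $\sqrt k\,\nu'w$ equals $-\sum_{j\text{ odd}}(v_j-v_{j+1})'w$ on $W_{\mathcal A}$, and it equals $\sum_{j\text{ even}}(v_j-v_{j+1})'w$ on $W_{\mathcal B}$. This proves the two extremal properties. The table gives $\delta=\eta\sqrt k=1/(4k)$, and $k\asymp K/L$ when $K\ge L$.

For the simplex, let $\delta\nu$ be the point of $\xi+W_{\mathcal A}$ nearest to the origin, and put $w_{\mathcal A}=\delta\nu-\xi$ and $w_{\mathcal B}=0$. The extremal properties follow from the projection inequality. By rotational invariance, $\delta$ does not depend on the frame. Put $\nu_0=k^{-1/2}\sum_{j<k}v_j$ and $\delta_0=1/(4\sqrt k)$. The set $\xi+W_{\mathcal A}$ contains $\delta_0\nu_0$, and each of its points $y$ satisfies

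$$\nu_0'y\ge\delta_0-k\zeta\ge\tfrac{799}{800}\delta_0 .$$

Hence $\frac{799}{800}\delta_0\le\delta\le\delta_0$ and $\nu_0'\nu\ge\frac{799}{800}$. Thus $\delta\asymp(MK)^{-1/2}$ and $|\nu-\nu_0|\le\frac1{20}$.

In both cases, the component of $\nu_0$ in the span of $v_0,\dots,v_P$ has norm $8^{-1/2}$. Therefore (4.1) implies

$$|\nu'a|\le\big(8^{-1/2}+\zeta\sqrt k+\tfrac1{20}\big)|a|\le\tfrac12|a| .\qquad\square$$

## Appendix C. The two-stage lower bound for strongly convex costs.

Use the chain with

$$K=\lceil L^{2/3}T^{1/3}\rceil,\qquad \eta=k^{-5/2}/10,\qquad \xi=k\eta v_0 .$$

The only inputs are $w$ and $\theta$, and the running cost is $\frac12(|w|^2+\theta^2)$. Put $z=\eta\sum_{j<k}(k-j)v_j$, so that $|z|\le\eta k^{3/2}\le\frac12$. Let $w_i^*=z-\xi$ on $\mathcal A$ and $w_i^*=z$ elsewhere. These constant inputs are admissible, make every chain constraint tight, and bring all agents to position $z$.

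To find a multiplier, define

$$\lambda_j=\frac\eta\omega\sum_{l=j+1}^{k-1}(k-l)\in[0,2\eta k^2],\qquad a_{\rm even}=\sum_{j\text{ even}}\lambda_j(v_j-v_{j+1}),$$

and define $a_{\rm odd}$ in the same way. Summation by parts shows that $a_{\rm even}+a_{\rm odd}+z/\omega$ is a multiple of $v_0$. Price the position by

$$\gamma_i^*=\begin{cases}-z+z/\omega+a_{\rm even},&i\in\mathcal A,\\ -z-a_{\rm even},&i\in\mathcal B,\\ -z,&\text{otherwise.}\end{cases}$$

These prices have weighted mean zero. Since $|a_{\rm even}|\le2\eta k^{5/2}$ and $1/\omega\le4$, each has norm at most $5\eta k^{5/2}=\frac12$. The vector $-(w_i^*+\gamma_i^*)$ equals $a_{\rm odd}$ plus a multiple of $v_0$ on $\mathcal A$, equals $a_{\rm even}$ on $\mathcal B$, and vanishes elsewhere. In each case it is normal to the input set at $w_i^*$. Thus $w_i^*$ is a best response. Including the sign channel, the multiplier has squared norm at most $\frac14+\frac1{16}$, so the instance belongs to the strongly convex class. Strong convexity gives

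$$\operatorname{gap}(u)\ge\frac h2\sum_t\|w(t)-w^*\|^2 .$$

Suppose that a two-stage protocol switches by time $K$. On the event of Lemma 4.3, every agent satisfies, at every step,

$$|v_l'(w_i(t)-w_i^*)|\ge\eta k/2-\zeta\ge\eta k/4\qquad\text{for }k/8\le l\le k/2 .$$

Summing the squares over $l$ gives

$$\mathbb E\operatorname{gap}\gtrsim\eta^2k^3\asymp k^{-2}\asymp(L/T)^{2/3}.$$

If the protocol switches later, Lemma 4.2 gives $\mathbb E\operatorname{gap}\gtrsim K/T\gtrsim(L/T)^{2/3}$. Since $L\ge D/2$, the proof of Theorem 4.1 is complete. □

## REFERENCES

[1] Y. Arjevani and O. Shamir, *Communication complexity of distributed convex learning and optimization*, in Advances in Neural Information Processing Systems 28, 2015, pp. 1756–1764.

[2] G. Belgioioso, D. Liao-McPherson, M. Hudoba de Badyn, N. Pelzmann, J. Lygeros, and F. Dörfler, *Stability and robustness of distributed suboptimal model predictive control*, arXiv:2211.07341, 2022.

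[3] R. Findeisen and F. Allgöwer, *Computational delay in nonlinear model predictive control*, IFAC Proc. Vol., 37 (2004), pp. 427–432.

[4] M. Jaggi, *Revisiting Frank–Wolfe: Projection-free sparse convex optimization*, in Proceedings of the 30th International Conference on Machine Learning, 2013, pp. 427–435.

[5] B. Johansson, A. Speranzon, M. Johansson, and K. H. Johansson, *On decentralized negotiation of optimal consensus*, Automatica, 44 (2008), pp. 1175–1179.

[6] A. Karapetyan, E. C. Balta, A. Iannelli, and J. Lygeros, *Closed-loop finite-time analysis of suboptimal online control*, arXiv:2312.05607, 2023.

[7] T. Keviczky and K. H. Johansson, *A study on distributed model predictive consensus*, arXiv:0802.4450, 2008.

[8] G. Lan, S. Lee, and Y. Zhou, *Communication-efficient algorithms for decentralized and stochastic optimization*, arXiv:1701.03961, 2017.

[9] D. Liao-McPherson, M. Nicotra, and I. Kolmanovsky, *Time distributed optimization for model predictive control: Stability, robustness, and constraint satisfaction*, arXiv:1903.02605, 2019.

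[10] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, *Online algorithms for geographical load balancing*, in Proceedings of the International Green Computing Conference, 2012.

[11] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994), pp. 451–463.

[12] Yu. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program., 103 (2005), pp. 127–152.

[13] A. Rakhlin and K. Sridharan, *Online learning with predictable sequences*, in Proceedings of the 26th Conference on Learning Theory, 2013.

[14] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, *Optimal algorithms for non-smooth distributed optimization in networks*, arXiv:1806.00291, 2018.

[15] G. Stomberg, A. Engelmann, M. Diehl, and T. Faulwasser, *Decentralized real-time iterations for distributed NMPC*, arXiv:2401.14898, 2024.

[16] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in Advances in Neural Information Processing Systems 29, 2016.

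[17] D. Zelazo, M. Bürger, and F. Allgöwer, *A finite-time dual method for negotiation between dynamical systems*, SIAM J. Control Optim., 51 (2013), pp. 172–194.
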